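\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Asymptotic Efficiency of Cyclostationary Anomaly Detection Algorithms\\ Using a Single Fixed-Sample Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given that the two algorithms of Banerjee, Whipps, Gurram, and Tarokh for detecting changes in statistically periodic data are asymptotically efficient. A weighted sum of the two error probabilities of a fixed-sample likelihood ratio test is bounded once. The delay is then controlled by adding this bound over the windows that start at a given time, and the false alarms by adding it over the windows that end at a given time. No martingale, law of large numbers, or overshoot estimate is needed. The Kullback-Leibler constant is obtained for both algorithms with no moment assumption. For Poisson counts, the requirement of a finite post-change family is also removed.
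\end{abstract}

\noindent\textbf{Index Terms:} Cyclostationary behavior, change detection, CUSUM, Chernoff bound, count data

\section{Introduction}

Counts of people, vehicles, and social media posts in a city follow daily and weekly patterns, and an unusual event appears as a departure from those patterns. Banerjee, Whipps, Gurram, and Tarokh \cite{source} modeled such counts as independent variables whose laws repeat periodically and stay fixed over batches of consecutive samples. They proposed one CUSUM-type algorithm for a change in a single unknown batch, and another for a change in every batch. Their main result \cite[Theorems 4.1 and 4.2]{source} is that, for a finite post-change family, each algorithm achieves a mean time to false alarm of at least $\beta(1+o(1))$ with a delay of order $\log\beta$.

Earlier proofs treat the two guarantees by unrelated methods. The arguments outlined in \cite{source} rely on Lorden's stopping time \cite{lorden71} and martingale arguments from \cite{tv02} for false alarms, and on renewal theory \cite{woodroofe} for the delay. Banerjee, Gurram, and Whipps \cite{bgw18}, \cite[Theorem 3]{bgw19} later gave detailed proofs for general periodic laws. They apply optional sampling to a Shiryaev-Roberts martingale, assuming a finite mean overshoot, and obtain the delay from the strong law and Lai's theorem \cite[Theorem 4]{lai}. The shortest route known to us uses the e-detector form of the martingale argument \cite{srr}, \cite{ramdas}, which needs no overshoot assumption, followed by a first-passage bound for a random walk. See \cite{ram} for this route in a problem with bounded increments.

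In this paper, one elementary estimate replaces both arguments. The main points are the following.
\begin{enumerate}
\item We bound the errors of a likelihood ratio test on one fixed window of data. See Lemma~\ref{lem:window}.

\item We add this bound over windows in two ways, and obtain both theorems of \cite{source} together. See Theorem~\ref{thm:main}. No result from sequential analysis is used.

\item We show that the same proof handles a continuum of post-change Poisson rates. See Corollary~\ref{cor:poisson}.

\item The tools are classical. The fixed-sample inequality is Chernoff's \cite{chernoff}, in the form used for the Bayes error \cite{hr}. The limit that gives the constant is a version of the convergence of R\'enyi divergence to Kullback-Leibler divergence \cite{veh}. Adding fixed-sample bounds over sample sizes is an old device for generalized likelihood ratio tests; compare \cite{lorden73}. The closest work in method is that of Huang and Veeravalli \cite{hv}, who use a Chernoff bound for late detection by a CUSUM test but a separate supermartingale inequality for false alarms. Our contribution is the observation that one summed bound serves both purposes, with no first-order loss.
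\end{enumerate}

\section{Mathematical Model and Performance Criterion}\label{sec:model}

We recall the setting of \cite{source}. All densities are taken with respect to a common $\sigma$-finite measure, which is omitted from the integrals.

\begin{definition}
A sequence $\{Y_i\}_{i\ge1}$ of independent variables with densities $\{f_i\}$ is independent and periodically identically distributed (i.p.i.d.) with period $T$ if $f_{i+T}=f_i$ for all $i$.
\end{definition}

The set $\{1,\dots,T\}$ is split into nonempty batches $B_1,\dots,B_E$. We write $b(i)=j$ if $i$ is congruent modulo $T$ to an element of $B_j$. Let $p(\cdot\,;\theta)$ be a parametric family in which distinct parameters give distinct laws. Under the no-change measure $\Prob_\infty$, the observations are i.p.i.d.\ with known densities
\[
f_i=p(\cdot\,;\theta^{(b(i))}).
\]
For a fixed $\epsilon>0$, the post-change parameters allowed in batch $j$ form the set
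\[
\Lambda^j=\{\lambda:\ |\lambda-\theta^{(j)}|\ge\epsilon\},
\]
where $\lambda$ ranges over the parameter space. An anomaly is described by a vector $\bl=(\lambda^{(1)},\dots,\lambda^{(E)})$. Under $\Prob^\bl_\gamma$ the observations are independent, and $Y_i$ has density $f_i$ for $i<\gamma$ and density
\[
g_i=p(\cdot\,;\lambda^{(b(i))})
\]
for $i\ge\gamma$. There are two change point models.
\begin{enumerate}
\item \textit{Change in one batch}: $\bl$ lies in the set $\cL_o$ of vectors that have $\lambda^{(j)}\in\Lambda^j$ for one index $j$ and $\lambda^{(l)}=\theta^{(l)}$ for all $l\ne j$.
\item \textit{Change in every batch}: $\bl$ lies in $\cL_a=\Lambda^1\times\dots\times\Lambda^E$.
\end{enumerate}
In both models $\bl$ is unknown. Its information per sample is
\[
I(\bl)=\frac1T\sum_{i=1}^T \KL(g_i\,\|\,f_i)\in(0,\infty],
\]
where $\KL$ is the Kullback-Leibler divergence. We set $1/\infty=0$.

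\begin{definition}[\cite{source}]\label{def:eff}
A stopping time $\tau$, tuned to a level $\beta$, is asymptotically efficient if there is a constant $C>0$ such that, as $\beta\to\infty$,
\[
\Exp_\infty[\tau]\ge\beta(1+o(1))
\qquad\text{and}\qquad
\Exp_1^\bl[\tau]\le C\log\beta\,(1+o(1))
\]
for each $\bl$ in the change point model.
\end{definition}

\section{Algorithms and Their Analysis}\label{sec:algo}

\subsection{Algorithms for a Change in One Batch or in Every Batch}

The statistics of \cite{source} are
\[
W_n^j=\max_{1\le k\le n}\ \sup_{\lambda\in\Lambda^j}\sum_{k\le i\le n,\ b(i)=j}\log\frac{p(Y_i;\lambda)}{p(Y_i;\theta^{(j)})},
\qquad
W_n=\max_{1\le k\le n}\ \sup_{\bl\in\cL_a}S^\bl_{k,n},
\]
where
\[
S^\bl_{k,n}=\sum_{i=k}^n\log\frac{g_i(Y_i)}{f_i(Y_i)}.
\]
For a threshold $A>0$, the algorithms are
\[
\tau_o=\inf\{n\ge1:\max_j W_n^j>A\},\qquad \tau_a=\inf\{n\ge1:W_n>A\}.
\]
An unchanged batch contributes zero to $S^\bl_{k,n}$. Hence $\tau_o$ and $\tau_a$ are the cases $\cL=\cL_o$ and $\cL=\cL_a$ of the single rule
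\begin{equation}\label{eq:tau}
\tau=\inf\{n\ge1:\ S^\bl_{k,n}>A\text{ for some }k\le n\text{ and }\bl\in\cL\}.
\end{equation}
If densities can vanish, we read $S^\bl_{k,n}>A$ as $\prod_{i=k}^n g_i(Y_i)>e^A\prod_{i=k}^n f_i(Y_i)$, and $S^\bl_{k,n}\le A$ as its complement.

\subsection{Error Bound for a Single Window}

For $\bl\in\cL$ and $0<s<1$, put
\[
d_i=\frac1s\Big(1-\int g_i^{1-s}f_i^{s}\Big),\qquad J_s(\bl)=\frac1T\sum_{i=1}^T d_i.
\]
We have $g_i^{1-s}f_i^s\le(1-s)g_i+sf_i$, with equality only where $g_i=f_i$. So every $d_i$ is nonnegative, and $J_s(\bl)>0$.

\begin{lemma}\label{lem:window}
Write $J=J_s(\bl)$ and $h(x)=\min\{1,\ e^{s[A-(x-T)J]}\}$. For all $1\le k\le n$,
\begin{equation}\label{eq:window}
e^A\,\Prob_\infty(S^\bl_{k,n}>A)+\Prob^\bl_k(S^\bl_{k,n}\le A)\le h(n-k+1).
\end{equation}
Moreover,
\begin{equation}\label{eq:sum}
\sum_{m\ge1}h(m)\le H_s(\bl):=T+\frac{A+1/s}{J_s(\bl)}.
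\end{equation}
\end{lemma}

\begin{proof}
Let $F=\prod_{i=k}^n f_i(y_i)$ and $G=\prod_{i=k}^n g_i(y_i)$. The left side of \eqref{eq:window} equals
\[
\int_{G>e^AF}e^AF+\int_{G\le e^AF}G=\int\min\{G,\ e^AF\},
\]
which is at most $1$. Since $\min\{u,v\}\le u^{1-s}v^s$, it is also at most
\[
e^{sA}\int G^{1-s}F^s=e^{sA}\prod_{i=k}^n(1-sd_i)\le\exp\Big(sA-s\sum_{i=k}^n d_i\Big).
\]
Any $T$ consecutive $d_i$ add up to $TJ$. Thus, with $m=n-k+1$, the last sum is at least $\lfloor m/T\rfloor TJ\ge(m-T)J$. This proves \eqref{eq:window}. The function $h$ equals $1$ up to $x=T+A/J$ and then decays exponentially at rate $sJ$. Therefore $\sum_{m\ge1}h(m)\le\int_0^\infty h(x)\,dx=T+A/J+1/(sJ)$.
\end{proof}

\subsection{Asymptotic Efficiency of Both Algorithms}

\begin{theorem}\label{thm:main}
Let every $\Lambda^j$ be finite, let $(\tau,\cL)$ be $(\tau_o,\cL_o)$ or $(\tau_a,\cL_a)$, and take $A=\log\beta+2\log\log\beta$. Then $\Exp_\infty[\tau]\ge\beta$ for all large $\beta$, and
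\begin{equation}\label{eq:sharp}
\limsup_{\beta\to\infty}\frac{\Exp^\bl_1[\tau]}{\log\beta}\le\frac1{I(\bl)}\qquad\text{for every }\bl\in\cL.
\end{equation}
In particular, $\tau_o$ and $\tau_a$ are asymptotically efficient.
\end{theorem}

\begin{proof}
\textit{False alarms.} An alarm at time $n$ is caused by a window that ends at $n$. There is at most one such window of each length, so the lemma with $s=1/2$ gives, uniformly in $n$,
\begin{equation}\label{eq:fa}
\Prob_\infty(\tau=n)\le\sum_{\bl\in\cL}\sum_{k=1}^n\Prob_\infty(S^\bl_{k,n}>A)\le e^{-A}\sum_{\bl\in\cL}H_{1/2}(\bl)=O\Big(\frac1{\beta\log\beta}\Big).
\end{equation}
Hence $\Prob_\infty(\tau\le2\beta)\to0$, and $\Exp_\infty[\tau]\ge2\beta\,\Prob_\infty(\tau>2\beta)\ge\beta$ for large $\beta$.

\textit{Delay.} If $\tau>n$, then $S^\bl_{1,n}\le A$. Applied to the windows that start at $1$, the lemma gives
\begin{equation}\label{eq:delay}
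\Exp^\bl_1[\tau]=1+\sum_{n\ge1}\Prob^\bl_1(\tau>n)\le1+\sum_{n\ge1}\Prob^\bl_1(S^\bl_{1,n}\le A)\le1+H_s(\bl).
\end{equation}
Since $A\sim\log\beta$, the left side of \eqref{eq:sharp} is at most $1/J_s(\bl)$ for every $s\in(0,1)$. This already proves asymptotic efficiency.

\textit{The constant.} With $r=f_i/g_i$ on $\{g_i>0\}$, we have $d_i=\int_{g_i>0}g_i\,(1-r^s)/s$. By convexity of $s\mapsto r^s$, the quotient $(1-r^s)/s$ is at least $1-r$ and increases to $-\log r$ as $s\downarrow0$. Since $g_i(1-r)$ is integrable, monotone convergence gives $d_i\uparrow\KL(g_i\|f_i)$. Thus $J_s(\bl)\uparrow I(\bl)$, and \eqref{eq:sharp} follows.
\end{proof}

The theorem also contains the quantitative claims made inside the proofs of \cite{source}. The threshold is $\log\beta\,(1+o(1))$. If only batch $j$ changes, to the value $\lambda$, then
\[
\frac1{I(\bl)}=\frac{\kappa}{\KL\big(p(\cdot\,;\lambda)\,\|\,p(\cdot\,;\theta^{(j)})\big)},
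\qquad \kappa=\frac{T}{|B_j|}=1+\sum_{l\ne j}\frac{|B_l|}{|B_j|},
\]
which is the constant stated there for $\tau_o$. For $\tau_a$, the argument in \cite{source} passes to the threshold $A/E$ and so loses a factor $E$ in the constant. That loss does not occur in \eqref{eq:sharp}.

The same bound holds for a change at any time $\gamma$. Indeed,
\[
(\tau-\gamma+1)^+\le1+\sum_{n\ge\gamma}\mathbf 1\{S^\bl_{\gamma,n}\le A\}.
\]
Under $\Prob^\bl_\gamma$ the right side is independent of $Y_1,\dots,Y_{\gamma-1}$, and by the lemma its mean is at most $1+H_s(\bl)$. So \eqref{eq:sharp} remains true for Lorden's worst-case delay \cite{lorden71}, matching the first-order bound of \cite[Theorem 3]{bgw19}.

\subsection{Poisson Counts with Infinitely Many Post-Change Rates}

The counts in \cite{source} are modeled as Poisson variables. If every positive rate is allowed, then $\Lambda^j$ is infinite. Finiteness was used only for the sum over $\bl$ in \eqref{eq:fa}, and on a fixed window that sum can be avoided. The following is a periodic counterpart of Lorden's result for i.i.d.\ exponential families \cite{lorden71}.

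\begin{corollary}\label{cor:poisson}
Let $p(\cdot\,;\lambda)$ be the Poisson law with mean $\lambda>0$, and let $\Lambda^j=\{\lambda>0:|\lambda-\theta^{(j)}|\ge\epsilon\}$. With $A$ as in Theorem~\ref{thm:main}, the conclusions of that theorem hold for $\tau_o$. Also, $\tau_a$ with threshold $EA$ is asymptotically efficient.
\end{corollary}

\begin{proof}
If $\bl\in\cL_o$ has the value $\lambda\in\Lambda^j$ in batch $j$, then
\[
J_{1/2}(\bl)=\frac{2|B_j|}{T}\Big[1-\exp\Big(-\tfrac12\big(\sqrt\lambda-\sqrt{\theta^{(j)}}\big)^2\Big)\Big].
\]
This is bounded below on $\cL_o$ by some $J_*>0$. On $\cL_a$, $J_{1/2}$ is a sum of such terms and has the same lower bound. The lemma with $s=1/2$ therefore holds for all these $\bl$ with $J_*$ in place of $J$.

Fix a window and a batch $j$. If the window has $N$ counts from batch $j$, with total $U$, then for $\bl\in\cL_o$ as above
\[
S^\bl_{k,n}=U\log(\lambda/\theta^{(j)})-N(\lambda-\theta^{(j)}).
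\]
For $\lambda>\theta^{(j)}$, the events $\{S^\bl_{k,n}>A\}$ have the form $\{U>c\}$, so the probability of their union is the supremum of their probabilities. The same is true for $\lambda<\theta^{(j)}$, with events $\{U<c\}$. Thus \eqref{eq:fa} can be replaced by
\[
\Prob_\infty(\tau_o=n)\le2E\,e^{-A}\big[T+(A+2)/J_*\big],
\]
and the rest of the proof is unchanged.

Finally, as observed in \cite{source}, maximizing each batch separately gives $W_n\le\sum_jW_n^j$. So $\tau_a$ with threshold $EA$ stops no earlier than $\tau_o$ with threshold $A$. By \eqref{eq:delay}, its delay is at most $1+T+(EA+2)/J_*$.
\end{proof}

\section{Discussion and Conclusions}

Even in its shortest form, the earlier route has two separate parts. The first constructs a Shiryaev-Roberts martingale, stops it, and passes to a limit. The second groups the data into periods to obtain a random walk, applies Wald's identity, and controls the overshoot, which calls for truncation or a renewal theorem when only the mean is known to exist. Both parts evaluate a process at a random time. In the proof above, likelihood ratios are evaluated only on deterministic windows. The two parts become the sums \eqref{eq:fa} and \eqref{eq:delay}, which use the two terms of the one inequality \eqref{eq:window}.

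There is a second-order cost. The martingale argument permits the threshold $\log\beta+\log|\cL|$ for every $\beta>1$, whereas we use $\log\beta+2\log\log\beta$ for large $\beta$. This affects neither Definition~\ref{def:eff} nor the constant in \eqref{eq:sharp}, but the martingale threshold remains preferable for calibrating an algorithm with a small finite family. Obtaining the constant $1/I(\bl)$ for $\tau_a$ in Corollary~\ref{cor:poisson} by an equally short argument is left for future work.

\end{document}
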